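# Running in place: by how much can offspring beat their parents in preference-based policy search?

Claude

*Autonomous unpublished manuscript*

**Abstract** In value-based evolutionary policy search, offspring cannot improve on their parents on average unless the population changes. We ask what remains of this fact when histories are only compared by a partial order: by what margin can offspring beat their $\rho$ independently drawn parents while the population stands still? For every partial order, we show that the largest such margin converges, as $\rho$ grows, to one of the numbers $0,\frac14,\frac13,\frac38,\dots,\frac12$. All of them occur, and the limit is zero exactly for orders of finite VC dimension. For Pareto dominance on $\rho^\beta$ criteria, with $\beta$ not an integer, the margin converges to $\frac12(1-1/\lceil\beta\rceil)$. The same staircase governs approximate Condorcet winners. With $d$ criteria, the number of policies that must be mixed so that no policy wins by a margin above $\alpha$ is $d^{1/\lfloor 1/(1-2\alpha)\rfloor+o(1)}$, for every $\alpha\in(0,\frac12)$ outside the list above.

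**Keywords** Preference learning · Evolutionary direct policy search · Partial orders · Pareto dominance · Condorcet winner

## 1 Introduction

Preference-based reinforcement learning replaces numerical rewards by comparisons between histories. One of its attractions is that two histories may be left incomparable. For example, a treatment that is more effective but also more toxic than another need not be ranked against it.

In Busa-Fekete et al. (2014), the authors build an evolutionary policy search on this kind of feedback. Histories are partially ordered, policies are compared through independent rollouts, and an incomparable pair counts as a draw. Their guarantees concern one selection step, and the behavior of the search across generations is left open. They also show that a Condorcet winner exists among randomized policies under suitable conditions.

In this paper, we ask whether beating one's parents implies that the search is moving at all. With numerical rewards it does, since two generations with the same distribution have the same expected return. With preferences, a population may reproduce its own distribution exactly while offspring win against their parents more often than they lose. One might expect this effect to disappear once each offspring is judged against many parents, because many parents are a good sample of the population.

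The effect can persist, but only at certain strengths. Call the probability of winning minus the probability of losing the *margin*, and put

$$t_h=\frac12\Big(1-\frac1h\Big)\quad(h=1,2,\dots),\qquad t_\infty=\frac12 .$$

Up to the factor $\frac12$, these are the Turán densities of extremal graph theory. Our first main result (Theorem 11) is that, for every partial order, the largest margin sustainable against many parents is one of the $t_h$. Our second (Theorem 13) concerns Pareto dominance, the order that Busa-Fekete et al. use for surviving patients. With $d$ criteria, the margin drops from $t_{h+1}$ to $t_h$ as the number of parents passes roughly $d^{1/h}$.

As a consequence, we determine, up to a logarithmic factor, how many policies an approximate Condorcet winner must mix under Pareto dominance (Corollary 14). The standard sampling argument gives $O(d)$ for every fixed margin, whereas the correct order is as follows.

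| Tolerated margin | $(0,\frac14)$ | $(\frac14,\frac13)$ | $(\frac13,\frac38)$ | $(t_h,t_{h+1})$ | above $\frac12$ |
|---|---|---|---|---|---|
| Policies needed | $d$ | $d^{1/2}$ | $d^{1/3}$ | $d^{1/h}$ | constant |

The model is introduced in Sect. 2, and Sect. 3 gives first bounds. General partial orders are treated in Sect. 4 and Pareto dominance in Sect. 5. Related work is discussed in Sect. 6 and open problems in Sect. 7. The standard tools that we use are stated in the Appendix.

## 2 Evolutionary search in a steady state

Let $(\Xi,\succ)$ be a nonempty, strictly partially ordered set of histories, also called outcomes, and let

$$\sigma(y,x)=\mathbb I\{y\succ x\}-\mathbb I\{x\succ y\}.$$

We identify a policy with the distribution of its outcome. The margin of $\pi$ over $\pi'$ is $M(\pi,\pi')=\mathbb E\,\sigma(Y,X)$ for independent $Y\sim\pi$ and $X\sim\pi'$. The score estimated by the racing algorithm of Busa-Fekete et al. (2014) is $(1+M)/2$.

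All policies will have finite support. Nothing is lost by this, because replacing finitely many policies by large empirical samples changes their margins arbitrarily little. The sets $\mathbb R^d$ and $\{0,1\}^d$ carry the Pareto order: $y\succ x$ if $y\ne x$ and $y_c\ge x_c$ for all $c$. We write $[d]=\{1,\dots,d\}$ and $\mu(f)=\int f\,d\mu$.

### 2.1 Treadmills

We use the large-population idealization of an evolutionary algorithm. A population is a distribution over a finite set $\Pi$ of policies. An offspring is produced by drawing $\rho$ parents independently from the population and applying an arbitrary randomized rule with values in $\Pi$. The rule may include recombination, mutation, racing and selection. The population is in a *steady state* if the offspring is again distributed according to it.

Rolling out the offspring and each parent once gives the following object.

**Definition 1** A *$\rho$-treadmill* on $\Xi$ is a finitely supported random vector $(Y,X_1,\dots,X_\rho)$ of outcomes in which the parents $X_i$ are i.i.d. and the offspring $Y$ has the same law as $X_1$. Its margin is $\frac1\rho\sum_i\mathbb E\,\sigma(Y,X_i)$. The supremum of these margins is denoted by $R_\rho(\Xi)$.

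Conversely, every treadmill is a steady state of policies with deterministic outcomes. So $R_\rho(\Xi)$ is exactly the supremum of the margins of offspring over parents in steady states. An observed margin $m>R_\rho(\Xi)$ certifies that the law of outcomes has moved by at least $(m-R_\rho(\Xi))/2$ in total variation, as one sees by coupling $Y$ with a variable that has the parents' law.

By permuting the parents at random, we may assume that a treadmill is *symmetric* in them. Deleting a parent then preserves the margin. Hence $R_\rho(\Xi)$ is nonincreasing in $\rho$ and has a limit $R_\infty(\Xi)$.

A treadmill extends to a *genealogy* on the infinite $\rho$-ary tree. The root receives a value with the law of $Y$. Given the value $y$ of a node, the values of its $\rho$ parents are drawn, with fresh randomness, from the law of $(X_1,\dots,X_\rho)$ given $Y=y$. The subtrees rooted at the $\rho^j$ ancestors $j$ generations back are then i.i.d. copies of the whole genealogy.

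### 2.2 Condorcet winners with small support

A lottery selects a policy at random and then follows it. It is thus itself a distribution over outcomes.

**Definition 2** Let $C_\rho(\Xi)=\sup_\Pi\min_\nu\max_{\pi\in\Pi}M(\pi,\nu)$, where $\Pi$ ranges over finite nonempty sets of policies and $\nu$ over lotteries on at most $\rho$ members of $\Pi$.

**Proposition 3** *For every finite $\Pi$, some uniform lottery on a list of $\rho$ members of $\Pi$ is beaten by no member with margin above $R_\rho(\Xi)$. In particular, $C_\rho(\Xi)\le R_\rho(\Xi)$.*

*Proof* Let the offspring of a list of $\rho$ parents be a fixed best response to the uniform lottery on that list. The map from a population to the law of its offspring is continuous, so Brouwer's theorem provides a steady state. Its margin is an average of best-response margins, and one of these is therefore at most $R_\rho(\Xi)$. □

## 3 First bounds

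In Sect. 3.1 we compute $R_\rho$ for the real line and for the worst partial order. Section 3.2 gives the constructions behind our lower bounds.

### 3.1 Two exact values

Let $F$ be the empirical distribution function of $\rho$ independent uniform variables $U_i$ on $[0,1)$, and let $\kappa_\rho=\mathbb E\max_t(F(t)-t)$. Then $\kappa_\rho=O(\rho^{-1/2})$ by Theorem 17.

**Proposition 4** *We have $R_\rho(\mathbb R)=2\kappa_\rho$. Moreover, $R_\rho(\Xi)\le\frac12+\kappa_\rho$ for every $\Xi$, with equality for the finite subsets of $\mathbb N$ ordered by inclusion.*

*Proof* List the outcomes of a treadmill along a linear extension of $\succ$. Assign them consecutive intervals of $[0,1)$ whose lengths are their probabilities. Replace $Y$ and the $X_i$ by independently chosen uniform points $U$ and $U_i$ of their intervals. Then $U$ is uniform, the $U_i$ are i.i.d. uniform, and $Y\succ X_i$ implies $U>U_i$. The margin is thus at most $\mathbb EF(U)\le\frac12+\kappa_\rho$. For a total order it equals $2\,\mathbb EF(U)-1\le2\kappa_\rho$.

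For the lower bounds, let $U^*$ be the almost surely unique maximizer of $F(t)-t$. It is uniform (Birnbaum and Pyke 1958), because rotating the sample on $\mathbb R/\mathbb Z$ rotates this function and adds a constant to it. Put $X_i=\lfloor NU_i\rfloor$ and $Y=\lfloor NU^*\rfloor+1 \bmod N$. In this treadmill, $Y$ exceeds a random parent with probability at least

$$\mathbb EF(U^*)-1/N=\tfrac12+\kappa_\rho-1/N.$$

Letting $N\to\infty$ settles the case of $\mathbb R$.

Now give every node of its genealogy an independent uniform tag in $[D]$. Assign to a node the set consisting of its tag and of the elements of the sets of those parents that have a smaller value. This recursion has depth at most $N$, so the sets have size at most $(\rho+1)^N$, and they form a treadmill. With probability tending to one as $D\to\infty$, the root's tag lies in no parent's set. The root then loses to no parent and beats all those of smaller value. □

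### 3.2 Nested sets and VC dimension

Let $\Xi_h$ consist of the pairs $(j,S)$ with $j\in[h]$ and $S\subset\mathbb N$ finite, where $(j,S)\succ(i,S')$ if $j>i$ and $S\supseteq S'$. Its *height*, the largest number of elements in a chain, is $h$.

**Proposition 5** *For all $h,\rho,d\ge1$,*

$$C_\rho(\{0,1\}^d)\ge t_h-\frac{2(\rho+1)^{h-1}}d\qquad\text{and}\qquad C_\rho(\Xi_h)\ge t_h .$$

*Proof* Identify $\{0,1\}^d$ with the subsets of $[d]$. For every tuple $(S_1,\dots,S_h)$ of subsets with $|S_j|\le(\rho+1)^{j-1}$, include the policy that returns $S_J$ for a uniform $J\in[h]$.

Consider a lottery on $\rho$ such tuples $(S_j^l)_j$, and let $X$ be its outcome. By averaging, some $c\in[d]$ has $\mathbf P(c\in X)\le(\rho+1)^{h-1}/d$. Challenge the lottery with

$$S_j'=\{c\}\cup\bigcup_{l\le\rho}\bigcup_{i<j}S_i^l .$$

This tuple is admissible, since $1+\rho\sum_{i<j}(\rho+1)^{i-1}=(\rho+1)^{j-1}$. If $c\notin X$, the challenger does not lose, and it wins whenever its index $J'$ exceeds the lottery's index $J$. Hence $\sigma\ge\mathbb I\{J'>J\}-2\,\mathbb I\{c\in X\}$, and $\mathbf P(J'>J)=t_h$.

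For $\Xi_h$, let the policies return $(J,S_J)$ and let $d\to\infty$. □

The *VC dimension* of $\Xi$ is that of the family of down-sets $\{x:y\succ x\}$, $y\in\Xi$. The up-sets form the dual family, so their VC dimension is finite whenever that of $\Xi$ is (Assouad 1983).

**Proposition 6** *If the down-sets and the up-sets have VC dimension at most $v$, where $v\ge1$, then $R_\rho(\Xi)=O(\sqrt{v/\rho})$. If $\Xi$ has infinite VC dimension, then $C_\rho(\Xi)\ge\frac14$ for all $\rho$.*

*Proof* If $X'$ is an independent copy of $Y$, then $\mathbb E\sigma(Y,X')=0$. The margin is therefore at most $\mathbb E\sup_y|\frac1\rho\sum_i\sigma(y,X_i)-\mathbb E\sigma(y,X')|$, and Theorem 17 applies.

For the second claim, take a finite shattered set $A$ with more than $\rho(\rho+1)$ elements. For $S\subseteq A$, let $b_S$ dominate exactly those elements of $A$ that lie in $S$. By transitivity, $A$ is an antichain. Use the policies that are uniform on $\{a,b_S\}$, with $a\in A$ and $|S|\le\rho+1$.

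Against a lottery on $(a_l,S_l)_{l\le\rho}$, choose $c\in A\setminus\bigcup_lS_l$ and play $(c,S')$ with $S'=\{c,a_1,\dots,a_\rho\}$. No outcome of the lottery dominates $c$, and hence none dominates $b_{S'}$. Since $b_{S'}$ dominates every $a_l$, the margin is at least $\frac14$. □

## 4 The limiting margin of a partial order

Section 4.1 describes a layered structure that yields margin $t_h$. Sections 4.2 and 4.3 show that any treadmill with many parents and margin above $t_h$ contains such a structure with one more layer. Section 4.4 combines the two facts.

### 4.1 Towers

**Definition 7** An *$(h,m,\gamma)$-tower* consists of finitely supported laws $\mu_0,\dots,\mu_{h-1}$ on $\Xi$ with the following property. For each $j$, a variable $Y\sim\mu_j$ can be coupled with an array of mutually independent variables $X_{i,l}\sim\mu_i$ ($i\ne j$, $l\in[m]$) so that, with probability at least $1-\gamma$,

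$$Y\succ X_{i,l}\ \text{ for all } i<j,\ l\in[m],\qquad Y\not\prec X_{i,l}\ \text{ for all } i>j,\ l\in[m].$$

Let $h^*(\Xi)\in\{1,2,\dots,\infty\}$ be the supremum of those $h$ for which such towers exist for all $m\ge1$ and $\gamma>0$.

**Lemma 8** *We have $R_\infty(\Xi)\ge t_{h^*(\Xi)}$, and $h^*(\Xi)$ is at most the height of $\Xi$.*

*Proof* Given a tower, draw independent uniform layers $J,J_1,\dots,J_m$. Draw $Y$ and the array from the coupling for layer $J$, and complete the array with fresh independent samples $X_{J,l}\sim\mu_J$. The parents $X_{J_l,l}$ are i.i.d. with law $\frac1h\sum_j\mu_j$, which is also the law of $Y$.

A parent with $J_l=J$ contributes zero in expectation. Any other parent contributes at least $\mathbb I\{J_l<J\}$, unless the coupling fails. Thus $R_m(\Xi)\ge t_h-2\gamma$, which gives the first claim.

For the second, take $\gamma<1/h$ and glue the couplings of consecutive layers into a Markov chain. With positive probability, it produces a chain of $h$ outcomes. □

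### 4.2 Decoupling the parents

The parents are independent, but their comparisons with the offspring are not. The next lemma restores approximate independence by revealing a few of them. Its first half is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

In a symmetric treadmill with marginal law $\mu$, put $\sigma_i=\sigma(Y,X_i)$, $W_i=(X_i,\sigma_i)$ and $Z_r=(W_{\rho-r+1},\dots,W_\rho)$.

**Lemma 9** *Fix $n\ge1$ and $\delta>0$. If $\rho\ge\rho_0(n,\delta)$, every symmetric $\rho$-treadmill admits an $r\le\rho/2$ with the following property. Put $Z=Z_r$ and*

$$\varphi_s(z,x)=\mathbf P(\sigma_1=s\mid Z=z,X_1=x),$$

*with an arbitrary distribution on $\{-1,0,1\}$ when the condition has probability zero. Given $(Y,Z)$, let $W_1',\dots,W_n'$ be i.i.d. with law $(x,s)\mapsto\mu(x)\varphi_s(Z,x)$. Then, for all $[0,1]$-valued functions $a$ and $f$,*

$$\big|\mathbb E[a(Y,Z)f(W_1,\dots,W_n)]-\mathbb E[a(Y,Z)f(W'_1,\dots,W'_n)]\big|\le\delta .$$

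*Proof* Write $H$ for entropy and $I$ for mutual information. The $X_i$ are independent, and the signs in $Z_r$ take at most $3^r$ values. Therefore

$$(\rho-r)\,I(X_1;Z_r)\le I(X_1,\dots,X_{\rho-r};Z_r)\le r\ln3. \tag{1}$$

The numbers $e_r=H(W_1\mid Z_r)$ are nonincreasing. By (1), they lie within $\ln 3$ of $H(X_1)$ for $r\le\rho/2$. Let $q=\lfloor\sqrt\rho\rfloor$, with $\rho$ so large that $2nq\le\rho/2$. Then some $r\le2n(q-1)$ satisfies $e_r-e_{r+2n}\le2\ln3/q$. Fix this $r$.

Compare the law of $(Z,W_1,\dots,W_{2n})$ with the model in which, given $Z$, the $W_i$ are i.i.d. as in the statement. By the chain rule and symmetry, the Kullback–Leibler divergence from the model is

$$2n\,I(X_1;Z)+\sum_{j=0}^{2n-1}(e_r-e_{r+j})=O(n^2/\sqrt\rho).$$

By Pinsker's inequality, the total variation distance $\zeta$ between the two laws is $O(n\rho^{-1/4})$.

Form $N=\lfloor(\rho-r)/n\rfloor$ disjoint blocks of $n$ unrevealed parents. Let $D_b$ be the value of $f$ on block $b$ minus $\mathbb E[f(W'_1,\dots,W'_n)\mid Z]$. Then $|D_b|\le1$. In the model, $D_1D_2$ has mean zero, so $|\mathbb ED_1D_2|\le2\zeta$. Symmetry and the Cauchy–Schwarz inequality give

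$$|\mathbb E[a(Y,Z)D_1]|=\Big|\mathbb E\Big[a(Y,Z)\frac1N\sum_bD_b\Big]\Big|\le\sqrt{1/N+2\zeta},$$

which is at most $\delta$ for large $\rho$. □

### 4.3 Extracting regular layers

A *labelled copy* of $\Xi$ is a finite set $\Omega$ of pairs (outcome, label), ordered by comparing the outcomes. Suppose that disjoint layers $L_0,\dots,L_k\subseteq\Omega$ are given and that the offspring lies in $L_j$. A parent in $L_i$ is *favorable* if either $i<j$ and the offspring dominates it, or $i>j$ and it does not dominate the offspring.

**Proposition 10** *Let $h,n\ge1$ and $\eta,\varepsilon\in(0,1)$. There are $w>0$ and $\rho_0$, depending only on these parameters, such that the following holds whenever $\rho\ge\rho_0$ and $R_\rho(\Xi)>t_h+3\eta$.*

*There is a symmetric treadmill $(\omega_0,\omega_1,\dots,\omega_{\rho'})$ with $\rho'\ge\rho/2$ on a labelled copy of $\Xi$. It has disjoint layers $L_0,\dots,L_k$, where $k\in\{h,h+1\}$, with probabilities $w_j\ge w$ and conditional laws $\mu_j$. There are numbers $s_{j,i}\in[\eta,1]$, $j\neq i$, with the following properties.*

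*(a) Let $\ell\le n$ and $i_1,\dots,i_\ell\ne j$, repetitions allowed. Let $E$ be the event that $\omega_0\in L_j$ and that $\omega_l$ is a favorable parent in $L_{i_l}$ for each $l\in[\ell]$. For all $[0,1]$-valued $a$ and $f$,*

$$\left|\frac{\mathbb E[a(\omega_0)f(\omega_1,\dots,\omega_\ell)\mathbb I_E]}{w_j\prod_lw_{i_l}}-\mu_j(a)\cdot\Big(\bigotimes_l\mu_{i_l}\Big)(f)\cdot\prod_ls_{j,i_l}\right|\le\varepsilon .$$

*(b) If $k=h$, then $\sum_{j\ne i}(1-s_{j,i})\le1-\eta$, the sum being over ordered pairs.*

*Proof* Let $T=\lceil1/\eta\rceil$, and choose $0<\xi\le\eta/8$ with $(64n\xi)^{1/4}\le\varepsilon/2$. Let $B=B(\xi,T)$ be as in Theorem 16, and put $w=\xi/B$. Choose $\delta>0$ with $\delta\le\varepsilon w^{n+1}/2$ and $2T^2\delta\le\eta/4$. Apply Lemma 9 to a symmetric treadmill of margin above $t_h+3\eta$.

*Labels.* Draw $U$ from the interval of $Y$ as in the proof of Proposition 4, and call $K=\lceil TU\rceil$ the *level*. Put $\omega_0=(Y,Z,K)$, with law $P$ and support $\Omega$. The level is uniform on $[T]$, and $\omega\succ\omega'$ implies $K(\omega)\ge K(\omega')$.

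For $1\le i\le\rho'=\rho-r$, draw $\omega_i$ with fresh randomness from $P$ conditioned on having outcome $X_i$. The $\omega_i$ are i.i.d. with law $P$, so we obtain a symmetric treadmill on $\Omega$ with the same margin. For $\omega=(y,z,K)$ and $\omega'=(y',z',K')$, define

$$\psi(\omega,\omega')=\begin{cases}\varphi_1(z,y')&K>K',\\ 1-\varphi_{-1}(z,y')&K<K',\\ 0&K=K'.\end{cases}$$

Let $F_l$ indicate that $\omega_l$ is favorable when the levels are used as layers. Suppose that $a$ and $f$ are $[0,1]$-valued and supported on one fixed level in each argument. Averaging over the fresh randomness, Lemma 9 gives

$$\Big|\mathbb E\Big[a(\omega_0)f(\omega_1,\dots,\omega_\ell)\prod_lF_l\Big]-\int a(\omega_0)f(\omega_1,\dots,\omega_\ell)\prod_l\psi(\omega_0,\omega_l)\,dP^{\ell+1}\Big|\le\delta. \tag{2}$$

The same holds with the factors $F_l$ and $\psi$ omitted.

*A weighted graph.* Apply Theorem 16 to $\psi$, starting from the partition into levels. For classes $A,A'$, let $s(A,A')$ be the mean of $\psi$ on $A\times A'$, and put

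$$u(A,A')=s(A,A')+s(A',A)-1\le1.$$

When the levels of $\omega_0$ and $\omega_1$ differ, $\sigma(\omega_0,\omega_1)=F_1-\mathbb I\{K(\omega_0)<K(\omega_1)\}$. Applying (2) to each pair of levels, we find

$$t_h+3\eta<\sum_{\{A,A'\}}P(A)P(A')\,u(A,A')+\frac1T+2T^2\delta ,$$

where the sum is over unordered pairs of classes on different levels.

Join such a pair by an edge if both classes have probability at least $w$, both ordered pairs are $\xi$-regular, and $u(A,A')\ge\eta$. The pairs that violate these three conditions contribute at most $\xi$, $\xi$ and $\eta/2$, respectively. Hence

$$V(q)=\sum_{\text{edges }\{A,A'\}}q_Aq_{A'}\,u(A,A')$$

is at least $t_h+\eta$ at the probability vector $q_A=P(A)$.

*A clique.* We shift weights as in Motzkin and Straus (1965). The function $V$ is affine under transfers of weight between two nonadjacent classes, so one of the two can be emptied without decreasing $V$. We end with a probability vector $q$ whose support is a clique and for which $V(q)\ge t_h+\eta$.

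A probability vector with at most $h$ nonzero entries has $\sum_{\{A,A'\}}q_Aq_{A'}\le t_h$. The clique therefore has at least $h+1$ classes. If it has more, keep $h+2$ of them. Sorted by level, the classes are our layers, and we set $s_{j,i}=s(L_j,L_i)\ge u(L_j,L_i)\ge\eta$.

Suppose that the clique has exactly $h+1$ classes. Let $q_{\min}$ be the smallest product $q_Aq_{A'}$ of two of their weights. Merging these two classes shows that $\sum_{\{A,A'\}}q_Aq_{A'}-q_{\min}\le t_h$. With $\Lambda=\sum_{\{A,A'\}}(1-u(A,A'))=\sum_{j\ne i}(1-s_{j,i})$, it follows that

$$t_h+\eta\le V(q)\le t_h+(1-\Lambda)q_{\min}.$$

This proves (b).

*Counting.* For $\omega\in L_j$ and $\mathbf x\in\prod_lL_{i_l}$, let $\Psi(\omega,\mathbf x)=\prod_l\psi(\omega,x_l)-\prod_ls_{j,i_l}$. Integrating against the conditional laws, two applications of the Cauchy–Schwarz inequality give

$$\Big|\int a(\omega)f(\mathbf x)\Psi(\omega,\mathbf x)\Big|^4\le\int\Psi(\omega,\mathbf x)\Psi(\omega,\mathbf x')\Psi(\omega',\mathbf x)\Psi(\omega',\mathbf x').$$

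The right-hand side expands into sixteen terms, eight of each sign. By the counting statement of Theorem 16, each is within $4n\xi$ of $(\prod_ls_{j,i_l})^4$ in absolute value. The right-hand side is thus at most $64n\xi\le(\varepsilon/2)^4$. After normalization, the error in (2) adds at most $\delta/w^{n+1}\le\varepsilon/2$. This proves (a). □

### 4.4 The possible limits

**Theorem 11** *For every partial order,*

$$R_\infty(\Xi)=t_{h^*(\Xi)}\in\Big\{0,\tfrac14,\tfrac13,\tfrac38,\dots\Big\}\cup\Big\{\tfrac12\Big\}.$$

*All these values occur. The limit is zero if and only if $\Xi$ has finite VC dimension. Among orders of height $h$, the largest limit of both $R_\rho$ and $C_\rho$ is $t_h$.*

*Proof* We show that $R_\infty(\Xi)>t_h$ implies $h^*(\Xi)\ge h+1$. Fix $\eta>0$ with $R_\infty(\Xi)>t_h+3\eta$. Given $m$ and $\gamma$, apply Proposition 10 with $n=hm$ and with $\varepsilon<\eta^n$ so small that $2\varepsilon/(\eta^n-\varepsilon)\le\gamma/2$. Keep the layers $L_0,\dots,L_h$.

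For each $j$, use (a) with the list that contains every other layer $m$ times. The product of the $s_{j,i_l}$ is at least $\eta^n$. Conditionally on $E$, the law of $\omega_0$ is therefore within $\gamma/2$ of $\mu_j$ in total variation. Likewise, the conditional law of $(\omega_1,\dots,\omega_n)$ is within $\gamma/2$ of $\bigotimes_l\mu_{i_l}$.

On $E$, all $n$ parents are favorable. Gluing a maximal coupling to each side of this conditional law makes both marginals exact, and all parents remain favorable with probability at least $1-\gamma$. Forgetting the labels gives an $(h+1,m,\gamma)$-tower.

Thus $R_\infty(\Xi)\le t_{h^*(\Xi)}$ when $h^*(\Xi)$ is finite. When it is infinite, the same bound follows from Proposition 4. Lemma 8 gives the reverse inequality.

The statement about VC dimension follows from Propositions 3 and 6. Lemma 8 bounds the limit by $t_h$ for orders of height $h$, and $\Xi_h$ attains this bound for both quantities by Propositions 3 and 5. The value $\frac12$ occurs by Proposition 4. □

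## 5 Pareto dominance with many criteria

For fixed $d$, the limit on $\mathbb R^d$ is zero. On the other hand, Proposition 5 gives margin about $t_{h+1}$ when $d$ is much larger than $\rho^h$. We show that this is essentially where the margin first rises above $t_h$. The idea is that an individual at the top of $h+1$ layers dominates a constant fraction of $\rho^h$ independent ancestors, and far fewer coordinates cannot be fitted to so many samples.

### 5.1 From ancestors to the population

Fix $h,\eta,\varepsilon$, and consider a sequence of treadmills as provided by Proposition 10 with $n=1$. We denote their number of parents again by $\rho$ and let $\rho\to\infty$. We write $A\lesssim B$ for $A\le B+C\varepsilon+o(1)$, where $C$ depends only on $h$ and $\eta$, and the limit is taken with $\varepsilon$ fixed.

Let $\mathbb E_j$ be expectation over the genealogy, given that the root lies in $L_j$. Since $w$ does not depend on $\rho$, a quantity that tends to zero in $L^1$ also does so under $\mathbb E_j$. In particular, the law of large numbers for averages over the parents remains valid under $\mathbb E_j$. Put

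$$p_j=s_{1,0}\,s_{2,1}\cdots s_{j,j-1}\ge\eta^j .$$

For a class $\mathcal F$ of functions, $\mathcal U_N(\mathcal F)$ is the expected supremum, over $\mathcal F$, of the absolute difference between the mean and the average over $N$ i.i.d. samples.

**Lemma 12** *Let $1\le j\le h$. Let $f$ and $f_y$ ($y\in\Omega$) be $[0,2]$-valued functions of a genealogy that vanish unless its root lies in $L_0$. Suppose that $f_y=f$ whenever $y$ dominates the root, and that $\mathcal U_{\rho^j}(\{f_y\})=o(1)$. Then*

$$p_j\,\mathbb E_0f\lesssim\int\mathbb E_0f_y\,d\mu_j(y).$$

*Proof* Consider a genealogy whose root has value $y\in L_j$. Among the $N=\rho^j$ ancestors $j$ generations back, let $\mathcal N$ contain those reached through $L_{j-1},\dots,L_1$ in this order. Let $\mathcal N'\subseteq\mathcal N$ contain those for which every node on the path dominates the next one. Put $Q=Nw_0\cdots w_{j-1}$. Evaluating the functions on the ancestors' subtrees, transitivity gives

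$$\frac1Q\sum_{v\in\mathcal N'}f(v)\le\frac1Q\sum_{v\in\mathcal N}f_y(v). \tag{3}$$

To evaluate the left-hand side, define for $1\le i\le k$ and $z\in L_i$

$$T_ig(z)=w_{i-1}^{-1}\,\mathbb E\big[g(\omega_1)\,\mathbb I\{\omega_1\in L_{i-1},\,z\succ\omega_1\}\mid\omega_0=z\big].$$

Its expectation is $\mu_j(T_j\cdots T_1\bar f)$, where $\bar f(x)$ is the mean of $f$ given the root value $x$. By Proposition 10(a), every $[0,2]$-valued $g$ satisfies

$$\|T_ig-s_{i,i-1}\,\mu_{i-1}(g)\|_{L^1(\mu_i)}\le4\varepsilon. \tag{4}$$

The operator $T_i$ increases the supremum norm by a factor of at most $1/w$. For $g$ bounded independently of $\rho$, the law of large numbers gives $\|T_ig\|_{L^1(\mu_i)}\le\|g\|_{L^1(\mu_{i-1})}+o(1)$. The errors in (4) therefore add up along the $j$ steps, and the left-hand side of (3) has expectation $p_j\mathbb E_0f+O(\varepsilon)+o(1)$.

On the right-hand side, $\mathcal N$ depends on the subtrees, but it is always a union of some of the $N/\rho$ groups of parents of a single node. For a fixed union $G$, let

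$$\Delta_G=\frac1N\sup_{y'}\Big|\sum_{v\in G}(f_{y'}(v)-\mathbb Ef_{y'})\Big|.$$

Without conditioning on the root, the $N$ subtrees are i.i.d. Jensen's inequality gives $\mathbb E\Delta_G\le\mathcal U_N(\{f_y\})$, and changing one subtree changes $\Delta_G$ by at most $2/N$. By the bounded differences inequality (McDiarmid 1989) and a union bound over the $2^{N/\rho}$ choices of $G$,

$$\mathbb E\max_G\Delta_G\le\mathcal U_N(\{f_y\})+O(\rho^{-1/2})=o(1).$$

The law of large numbers, applied to the parents of each node, shows that $|\mathcal N|/N=w_1\cdots w_{j-1}+o(1)$ in $L^1$. Since $\mathbb Ef_y=w_0\mathbb E_0f_y$ for each fixed $y$, the right-hand side of (3) has expectation $\int\mathbb E_0f_y\,d\mu_j(y)+o(1)$. □

### 5.2 The staircase

**Theorem 13** *Fix $h\ge1$, and consider a sequence of pairs $(\rho,d)$ with $d\ln(2d)/\rho^h\to0$. Then $\limsup R_\rho(\mathbb R^d)\le t_h$. If moreover $d/\rho^{h-1}\to\infty$, then $R_\rho$ and $C_\rho$ converge to $t_h$, both on $\mathbb R^d$ and on $\{0,1\}^d$.*

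In particular, if $d=\rho^{\beta+o(1)}$ and $\beta>0$ is not an integer, the limit is $t_{\lceil\beta\rceil}$.

*Proof* The second claim follows from the first and Propositions 3 and 5. The down-sets and up-sets of $\mathbb R^d$ have VC dimension $O(d)$, so Proposition 6 settles $h=1$.

Let $h\ge2$, and suppose that $R_\rho(\mathbb R^d)>t_h+3\eta$ along a subsequence. For any $\varepsilon>0$, this puts us in the setting of Sect. 5.1, and we may assume that $k$ is constant. Our aim is to derive $\eta\lesssim0$, which is false for small $\varepsilon$.

Append to each labelled outcome $\omega$ with outcome $y$ the two coordinates $\sum_cy_c\pm\iota(\omega)$, where $\iota$ is injective and sufficiently small. This embeds the order $\Omega$ injectively in $\mathbb R^{d+2}$, so we may assume $\Omega\subset\mathbb R^d$. If $x\ne z$ and $x\not\prec z$, then $x_c>z_c$ for some coordinate $c$. Define

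$$u_j(x)=\mu_j\{z:z\succ x\},\qquad q_j(c,t)=\mu_j\{y:y_c>t\}.$$

We establish four inequalities and then show that they are incompatible.

*Step 1: domination of the bottom layer.* Let $g:L_0\to[0,1]$. Apply Lemma 12 with $j=h$, $f=g(x)$ and $f_y=g(x)\mathbb I\{y\succ x\}$, where $x$ is the root value. By Theorem 17, the uniform deviation is $O(\sqrt{d/\rho^h})=o(1)$. Hence

$$p_h\,\mu_0(g)\lesssim\mu_0(g\,u_h). \tag{5}$$

*Step 2: heavy and light parents.* Choose integers $b$ with $b/\ln(2d)\to\infty$ and $bd/\rho^h\to0$. Consider a root $x\in L_0$ and its favorable parents in $L_k$. As long as some coordinate $c$ satisfies $x_c>z_c$ for more than $b$ of the remaining parents $z$, take the first such coordinate and remove those parents. Call the removed parents *heavy* and the others *light*. If the root has more than $2\rho w_k$ parents in $L_k$, which has probability $o(1)$, declare none of them light.

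The heavy parents lie in a union of at most $\rho/b$ half-spaces $\{z:z_c<x_c\}$, and this union contains no point that dominates $x$. Such unions have VC dimension $O((\rho/b)\ln(2d))=o(\rho)$; see the Appendix. By Theorem 17, the expected number of heavy parents under $\mathbb E_0$ is at most $\rho w_k(1-\mu_0(u_k)+o(1))$.

Give each light parent $z$ the *witness* $(c,z_c)$, where $c$ is the first coordinate with $x_c>z_c$. No coordinate is used more than $b$ times. Let $\theta(c,t)$ be the $\mathbb E_0$-expected number of light parents with witness $(c,t)$, divided by $\rho w_k$. The measure $\theta$ has total mass $\lambda\le2$. By Proposition 10(a), the expected number of favorable parents in $L_k$ is at least $\rho w_k(s_{0,k}-\varepsilon)$. Therefore

$$s_{0,k}+\mu_0(u_k)-1\lesssim\lambda. \tag{6}$$

*Step 3: light witnesses are often exceeded.* Let $f$ be the number of light parents divided by $\rho w_k$. Define $f_y$ in the same way, counting only those whose witness $(c,t)$ satisfies $y_c>t$. If $y$ dominates the root, then $f_y=f$.

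Splitting the count by coordinate gives $f_y=\sum_cg_{c,y_c}$. Here $g_{c,t}$ is nondecreasing in $t$ and is bounded by $G_c$, the normalized number of witnesses that use $c$. We have $G_c\le b/(\rho w)$ and $\sum_cG_c\le2$. Apply Theorem 17 to each coordinate, with $N=\rho^{h-1}$. The Cauchy–Schwarz inequality gives

$$\mathcal U_N(\{f_y\})\le C\sum_c\sqrt{\frac{\mathbb EG_c^2}N}\le C\sqrt{\frac{2db}{w\rho^h}}=o(1).$$

Lemma 12 with $j=h-1$ now yields

$$p_{h-1}\lambda\lesssim\int q_{h-1}\,d\theta. \tag{7}$$

*Step 4: witnesses cannot be exceeded too often.* If a root $z\in L_k$ dominates a parent, that parent lies in $\{y:y_c\le z_c\}$ for every $c$. These half-spaces have VC dimension $O(\ln(2d))=o(\rho)$. By Theorem 17,

$$T_k1(z)\le1-\max_cq_{k-1}(c,z_c)+e(z),$$

where $e\ge0$ and $\mu_k(e)=o(1)$. Together with (4), this shows that

$$g(z)=\big(\max_cq_{k-1}(c,z_c)-1+s_{k,k-1}\big)_+$$

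satisfies $\mu_k(g)\lesssim0$. For a root in $L_0$, the sum of $g$ over all its parents in $L_k$, divided by $\rho w_k$, has mean $\mu_k(g)+o(1)$. The light parents are among these, so

$$\int\big(q_{k-1}-1+s_{k,k-1}\big)_+\,d\theta\lesssim0. \tag{8}$$

*The case $k=h$.* Since $\prod_i a_i\ge1-\sum_i(1-a_i)$ for $a_i\in[0,1]$, Proposition 10(b) implies

$$p_{h-1}\ge\eta+1-s_{h,h-1},\qquad s_{0,h}+p_h-1\ge\eta .$$

By (7) and (8), $p_{h-1}\lambda\lesssim(1-s_{h,h-1})\lambda$, and hence $\lambda\lesssim0$. But (5) with $g=1$ and (6) give $\eta\lesssim\lambda$.

*The case $k=h+1$.* Let $V\subseteq\Omega$ be closed upwards. An offspring outside $V$ cannot dominate a parent in $V$, so Proposition 10(a) gives

$$(1-\mu_j(V))\,\mu_{j-1}(V)\le\varepsilon/\eta\qquad(1\le j\le k). \tag{9}$$

Taking $V=\{z:z\succ x\}$ shows that $(1-u_{h+1})u_h\le\varepsilon/\eta$ pointwise. Thus (5) with $g=1-u_{h+1}$ gives $1-\mu_0(u_{h+1})\lesssim0$, and (6) gives $\eta\lesssim\lambda$.

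Taking $V=\{y:y_c>t\}$ shows that $(1-q_h)q_{h-1}\le\varepsilon/\eta$. Consequently,

$$\eta\,q_{h-1}\le s_{h+1,h}\,q_{h-1}\le\frac\varepsilon\eta+\big(q_h-1+s_{h+1,h}\big)_+ .$$

Integrating against $\theta$ and using (8) and (7), we obtain $\lambda\lesssim0$.

In both cases $\eta\lesssim0$, the desired contradiction. □

### 5.3 Consequences for randomized policies

**Corollary 14** *Let $t_h<\alpha<t_{h+1}$. Let $\rho_\alpha(d)$ be the least $\rho$ such that every finite set of policies with $d$ Pareto criteria has a lottery on at most $\rho$ members that no member beats by more than $\alpha$. Then*

$$\rho_\alpha(d)=\Omega_\alpha\big(d^{1/h}\big)\qquad\text{and}\qquad\rho_\alpha(d)=O_\alpha\big((d\ln(2d))^{1/h}\big).$$

*The same bounds hold for the least $\rho$ with $R_\rho(\mathbb R^d)\le\alpha$. For $\alpha>\frac12$, both numbers are bounded independently of $d$.*

*Proof* By Proposition 5, $C_\rho(\mathbb R^d)\le\alpha$ requires $(\rho+1)^h\ge d(t_{h+1}-\alpha)/2$. If the upper bound failed for $R_\rho$, there would be a sequence with $d\ln(2d)/\rho^h\to0$ and $R_\rho(\mathbb R^d)>\alpha$, contrary to Theorem 13. Proposition 3 transfers each bound to the other quantity. The last claim follows from Proposition 4. □

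**Remark 15** Such a lottery can be found from comparisons alone. For $K$ policies, $O(\gamma^{-2}\ln(K/\delta))$ rollouts per policy estimate all margins within $\gamma$ with probability $1-\delta$, by Hoeffding's bound for the Mann–Whitney statistic (Busa-Fekete et al. 2014, Theorem 6). By Proposition 3, the best list of $\rho$ policies for the estimated margins is then beaten by at most $R_\rho(\Xi)+2\gamma$. This requires no gap between policies. The search over lists is exhaustive, and we make no claim of computational efficiency.

## 6 Related work

Apparent progress without real progress is known in coevolution as the Red Queen effect. Cliff and Miller (1995) propose ways of monitoring it, Funes and Pujals (2005) analyze it in particular intransitive games, and de Jong (2004) designs an archive that guarantees monotone progress. Maps that breed a new distribution from independent parents are studied by Rabinovich et al. (1992). We are not aware of earlier work on the largest margin that a stationary population can sustain on a given order.

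For a single real-valued variable, the extent of intransitivity was determined by Usiskin (1964) and Trybuła (1965). Their bound of $\frac34$ on the winning probability corresponds to $C_1(\mathbb R)=\frac12$. In general zero-sum games, approximate equilibria may need support logarithmic in the number of strategies (Althöfer 1994). Anbalagan et al. (2015) obtain related lower bounds from digraphs of large girth in which every small set is dominated.

Charikar et al. (2025) show that, for elections with complete rankings, $O(\alpha^{-2})$ samples from a maximal lottery achieve margin $\alpha$ regardless of the number of candidates. Bourneuf et al. (2025) independently obtain approximately dominating sets of this size. The constant $\kappa_\rho$ and the quantile argument behind the upper bounds in Proposition 4 appear in the work of Charikar et al. Their method has since been applied to metric voting (Cai et al. 2026; Jia and Peng 2026). These results rely on linear orders. Propositions 3 and 6 identify the orders on outcomes for which bounded support still achieves every positive margin. For Pareto dominance, sampling from an equilibrium and applying uniform convergence gives support $O(d/\alpha^2)$. Corollary 14 improves the exponent of $d$ for every $\alpha>\frac14$ and shows that it cannot be improved for $\alpha<\frac14$. In a different setting, Kavitha et al. (2026) show that partially ordered preferences can force large Condorcet winning sets of matchings.

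Theorem 11 is an analogue of the theorem of Erdős and Stone (1946), and the route from a regular partition to a clique is the familiar one. The additional difficulty here is that the joint law of offspring and parent can be nearly singular with respect to the product law, and that the clique must be turned back into a stationary process with independent parents.

## 7 Conclusion and future work

With partially ordered histories, offspring can beat arbitrarily many parents by a fixed margin while the population does not change. The largest such margin is always one of the numbers $t_h$. Under Pareto dominance with $d$ criteria, the steps between these numbers occur near $d,d^{1/2},d^{1/3},\dots$ parents, and the same steps determine how much randomization an approximate Condorcet winner needs.

Several questions remain. We do not know whether $\lim_\rho C_\rho(\Xi)$ is always one of the $t_h$; we have shown that it is either zero or lies between $\frac14$ and $R_\infty(\Xi)$. The logarithm in Corollary 14 is unnecessary for $h=1$ by Proposition 6, and it may be unnecessary in general. The shape of the transition at $d\asymp\rho^h$ is also open. Finally, our bounds range over all breeding rules in a large population. They leave open how close a particular method, such as CMA-ES with preference-based racing, comes to the worst case.

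## 8 Appendix

### 8.1 Regular partitions

Let $(\Omega,P)$ be a finite probability space and $\psi:\Omega^2\to[0,1]$. An ordered pair $(A,A')$ of sets of positive probability, on which $\psi$ has mean $s(A,A')$, is *$\xi$-regular* if, for all $[0,1]$-valued $g$ and $g'$,

$$\Big|\int_{A\times A'}g(\omega)g'(\omega')\big(\psi(\omega,\omega')-s(A,A')\big)\,dP^2\Big|\le\xi P(A)P(A').$$

We use the following weighted form of the regularity lemma, together with the usual counting lemma.

**Theorem 16** (Szemerédi 1978) *Every partition of $\Omega$ into $T$ sets has a refinement with at most $B(\xi,T)$ classes in which the pairs that are not $\xi$-regular have total product measure at most $\xi$.*

*Moreover, take a simple oriented graph with $e$ edges, and draw its vertices independently from prescribed classes so that every edge corresponds to a $\xi$-regular pair. Then the expected product of $\psi$ over the edges is within $e\xi$ of the product of the means.*

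The usual proofs apply to this form. If the first conclusion fails, refining by sets that witness irregularity increases the mean square of the block average of $\psi$ by at least $\xi^3$. This can happen at most $\xi^{-3}$ times. The second conclusion follows by replacing one factor at a time by its mean.

### 8.2 Uniform convergence

**Theorem 17** (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1) *Let $\mathcal F$ be a finite class of functions with $|f|\le G$ for all $f\in\mathcal F$, whose subgraphs have VC dimension at most $v$, where $v\ge1$. Then, for an absolute constant $C$,*

$$\mathcal U_N(\mathcal F)\le C\sqrt{v\,\mathbb EG^2/N}.$$

We apply this to indicators of sets, possibly multiplied by a fixed nonnegative function, and to pointwise monotone one-parameter families, for which $v=1$. Since treadmills have finite support, all our classes are effectively finite.

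Finally, unions of at most $r$ lower coordinate half-spaces in $\mathbb R^d$ cut out at most $(edn/r)^r$ subsets of $n\ge r$ points. Comparing this with $2^n$ shows that their VC dimension is $O(r\ln(2d))$.
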